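\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cert}{Cert}
\DeclareMathOperator{\trdeg}{trdeg}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Global identifiability of nonlinear rational ODE models\\ over the reals is $\forall\mathbb{R}$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
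The output of a linear ODE model is determined by its first few derivatives, so global identifiability of such a model is a question about injectivity of an explicit map. In a nonlinear model, the first informative derivative can have exponentially high order. We prove that nonlinear models are nevertheless no harder. For rational ODE models with coefficients in $\mathbb{Q}$, with inputs, and with arbitrary semialgebraic constraints on the real parameters and initial conditions, global identifiability is polynomial-time equivalent to injectivity of real polynomial maps and is $\forall\mathbb{R}$-complete. More generally, the existential theory of the reals keeps its complexity when one adds predicates for the sign of a polynomial along the germ of a trajectory of a polynomial ODE. It follows that identity testing for solutions of polynomial initial value problems over $\mathbb{Q}$ is in $\exists\mathbb{R}\cap\forall\mathbb{R}$, and that positive invariance of semialgebraic sets is $\forall\mathbb{R}$-complete. The main tool is a certificate that an output vanishes to order $N$ which uses only as many derivatives as there are states and has size polynomial in $\log N$.
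\end{abstract}

\section{Introduction}
A parametric ODE model is globally identifiable if different parameter values can be told apart from its inputs and outputs. For generic parameters and generic initial conditions, the local version of this property can be tested in randomized polynomial time~\cite{Sedoglavic}, and the global version is tested by elimination~\cite{HOPY,DGHP}. Ovchinnikov and Soto~\cite{OS} asked for the computational complexity of the global problem over a prescribed real domain of parameters. For models that are linear in the states, they related it to injectivity of polynomial maps, which is coNP-hard and lies in co-$\mathrm{NP}_\RR$. Related bounds for hidden Markov models were obtained in~\cite{ZJ}.

These upper bounds rely on the fact that a short list of output derivatives carries all the information. For nonlinear models, this is true only generically. It fails when the initial conditions are known, or when identifiability is required at every point of a domain: exponentially many derivatives can vanish before the first informative one (Example~\ref{ex:late}). The classical decision method is to compute Lie derivatives until the ideal they generate stabilizes (see~\cite{Sontag,LZZ,GS}). The bound of Novikov and Yakovenko~\cite{NY} on the length of this chain is doubly exponential. Gabrielov's multiplicity estimate~\cite{Gabrielov}, refined in~\cite{BinMult}, shows that singly exponentially many derivatives suffice, which still leaves a system of exponential size. The difficulty is already present in the problem of whether two \emph{given} parameter values produce the same output. For that problem, Clemente~\cite{Clemente} proved, in the language of power series and weighted automata, the bounds 2-EXPTIME without inputs and 2-EXPSPACE with inputs.

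In this paper, we determine the complexity of global identifiability over the reals for all rational models with coefficients in $\QQ$: the problem is $\AR$-complete (Theorem~\ref{thm:main}). The model may have inputs, and its parameters and initial conditions may be restricted to any semialgebraic set. So, any nonlinear instance can be converted in polynomial time to one polynomial map that is injective exactly when the instance is identifiable. The lower bound is easy, and our contribution is the upper bound. We deduce it from a general result (Theorem~\ref{thm:theory}): in an existential sentence over the reals, one may use, at polynomial cost, the statement that an output is identically zero, its negation, and the sign of an output for small positive time. This puts the problem of~\cite{Clemente} in $\ER\cap\AR$ (Corollary~\ref{cor:zero}). It also gives the exact complexity of checking positive invariance of a semialgebraic set, which was shown to be decidable in~\cite{LZZ} (Corollary~\ref{cor:inv}).

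The proof rests on a short certificate for the statement that the output of an $n$-dimensional system vanishes to order $N$. The certificate is a complex point at distance $O(\tau)$ from the initial condition at which the $j$th derivative of the output is $O(\tau^{N-j})$ for $j\leqslant n$. These estimates alone prove nothing about higher derivatives. We show that they propagate to all $j$ if $n$ of the rescaled quantities take generic values, and that such a point always exists if the order is at least $N$.

Several ingredients come from earlier work. Studying trajectories through one-parameter deformations is the method of~\cite{Gabrielov,BinMult,BinBez}, where it gives bounds on multiplicities and degrees. The algebra in Lemma~\ref{lem:complete} is a weighted form of the deformation to the normal cone. Replacing generic or infinitesimal quantities by rapidly decreasing rational numbers is standard, see~\cite{BCSS,Koiran,BC}.

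Section~\ref{sec:defs} fixes the terminology. The results are stated in Section~\ref{sec:main}. The lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, and the corollaries in Section~\ref{sec:cor}.

\section{Definitions}\label{sec:defs}
A \emph{model} is a system
\begin{equation}\label{eq:model}
\Sigma=\begin{cases}
\bm x'=\bm F(\bm\alpha,\bm x,\bm u)/q(\bm\alpha,\bm x,\bm u),\\
\bm y=\bm G(\bm\alpha,\bm x,\bm u)/q(\bm\alpha,\bm x,\bm u),
\end{cases}
\end{equation}
with parameters $\bm\alpha$, states $\bm x$, inputs $\bm u$ (possibly none), and outputs $\bm y$. Here $q$ and the entries of $\bm F$ and $\bm G$ are polynomials over $\QQ$. We write $\bm p=(\bm\alpha,\bm x(0))\in\RR^d$ and use the following conventions.
\begin{enumerate}
\item Polynomials are given by division-free arithmetic circuits with rational constants. This includes the expanded presentation, and it allows exponential degrees. Complexity is measured in the Turing model, and $\leq_p$ denotes polynomial-time Karp reducibility.
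\item $\ER$ is the class of languages that are reducible to the set of true existential sentences about the ordered field $\RR$, and $\AR$ is the class of their complements~\cite{SS}. We have $\mathrm{NP}\subset\ER\subset\mathrm{PSPACE}$~\cite{Canny}, and the recent preprint~\cite{Meiburg} places $\ER$ in the counting hierarchy. The class $\ER$ is closed under nondeterministic polynomial-time reductions, because a real verification algorithm can guess bits as well as real numbers~\cite{EHM}.
\item For a real closed field $R$, we denote by $R\langle\eta\rangle$ the real closure of $R(\eta)$, where $\eta$ is positive and smaller than every positive element of $R$. We put $R\langle\eta_1,\ldots,\eta_M\rangle=R\langle\eta_1\rangle\cdots\langle\eta_M\rangle$ and call the $\eta_i$ \emph{infinitesimals}. They are algebraically independent over $R$.
\item A semialgebraic set defined over $\QQ$ is interpreted in any real closed field by the same formula. By \emph{transfer} we mean Tarski's theorem that a sentence has the same truth value in a real closed field and in its real closed extensions.
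\end{enumerate}

\begin{definition}[Indistinguishability]
A point $\bm p$ is \emph{admissible} if $q(\bm p,\bm u)$ is a nonzero polynomial in $\bm u$. We write $\bm p\sim\tilde{\bm p}$ if both points are admissible and give the same germ of $\bm y$ at $t=0$ for every real analytic germ $\bm u(t)$ with $q(\bm p,\bm u(0))\,q(\tilde{\bm p},\bm u(0))\ne0$.
\end{definition}

\begin{definition}[Global identifiability]\label{def:id}
Let $D\subset\RR^d$ be given by an existential formula over $\QQ$, let $\bm\varphi$ be a polynomial map on $\RR^d$ with rational coefficients, and let $J\subset\{1,\ldots,d\}$. Put
\[
Z=\{\bm p\in D\mid \exists\,\tilde{\bm p}\in D:\ \bm p\sim\tilde{\bm p}\ \text{ and }\ \bm\varphi(\bm p)\ne\bm\varphi(\tilde{\bm p})\}.
\]
We say that $\bm\varphi$ is \emph{globally identifiable on $D$, generically in $J$}, if every slice of $Z$ obtained by fixing the coordinates outside $J$ has measure zero in $\RR^J$. For $J=\varnothing$, this means $Z=\varnothing$.
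\end{definition}

\begin{remark}
Take $\bm\varphi(\bm p)=\bm\alpha$. Then $J=\varnothing$ gives identifiability at every point of $D$, and known initial conditions are expressed by equations in the description of $D$. If $J$ indexes $\bm x(0)$, we get identifiability of every parameter value from a generic solution. If $J$ is everything, we get generic identifiability. The choice $\bm\varphi(\bm p)=\alpha_i$ treats one parameter, and $\bm\varphi(\bm p)=\bm p$ gives global observability. Definition~\ref{def:id} is stated directly in terms of outputs, whereas the definitions in~\cite{OS} are field-theoretic. Our statements concern Definition~\ref{def:id} only.
\end{remark}

\begin{example}\label{ex:late}
Let $n\geqslant2$ and consider
\[
x_1'=\alpha,\qquad x_{i+1}'=x_i^2\quad(1\leqslant i<n),\qquad y=x_n,\qquad \bm x(0)=\bm 0.
\]
Then $y=c\,\alpha^{2^{n-1}}t^{2^n-1}$ with $c>0$. So, $\alpha$ is identifiable on $(0,\infty)$ but not on $\RR$, and no derivative of $y$ at $0$ of order less than $2^n-1$ depends on $\alpha$.
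\end{example}

\begin{definition}[Extended formulas]\label{def:ext}
Let $\bm z=(z_1,\ldots,z_n)$.
\begin{itemize}
\item For $\bm f\in\QQ[\bm z]^n$ and $h\in\QQ[\bm z]$, let $L=\sum_i f_i\,\partial/\partial z_i$. Along the solution of $\bm z'=\bm f(\bm z)$ that starts at $\bm z$, the function $h$ equals $\sum_j L^jh(\bm z)\,t^j/j!$. Let $\sgn(\bm f,h;\bm z)$ be the sign of the first nonzero $L^jh(\bm z)$, or $0$ if there is none. This is the sign of $h$ along the solution for all small $t>0$. We also put
\[
V_N(\bm f,h)=\{\bm z\mid L^jh(\bm z)=0\ \text{ for } 0\leqslant j<N\}.
\]
\item For $\bm f\in\QQ[\bm z,\bm u]^n$ and $h\in\QQ[\bm z,\bm u]$, let $W(\bm f,h)\subset\RR^n$ be the set of initial conditions from which the system $\bm z'=\bm f(\bm z,\bm u)$, $y=h(\bm z,\bm u)$ has $y\equiv0$ for every analytic input germ.
\end{itemize}
An \emph{extended formula} is a formula in the language of ordered fields that may also contain the atoms $\sgn(\bm f,h;\bm z)=e$, where $e\in\{-1,0,1\}$, and $\bm z\in W(\bm f,h)$, with $\bm z$ a tuple of variables. Each atom has its own $n$, $\bm f$, and $h$, which are part of the input, and any atom may be negated.
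\end{definition}

Let $U$ be the set of variables $u_i^{(j)}$, $j\geqslant0$, and let
\[
\cL=\sum_i f_i(\bm z,\bm u)\frac{\partial}{\partial z_i}+\sum_{i,j}u_i^{(j+1)}\frac{\partial}{\partial u_i^{(j)}}.
\]
By Taylor's formula, $\bm z\in W(\bm f,h)$ if and only if all $\cL^jh(\bm z,U)$ are zero as polynomials in $U$. By Hilbert's basis theorem, every new atom therefore defines a semialgebraic set over $\QQ$. So, extended formulas make sense in every real closed field.

\section{Main result}\label{sec:main}
With $\bm g$ a polynomial map over $\QQ$ and $D$ given by an existential formula over $\QQ$, we consider the languages
\begin{gather*}
L_{\mathrm{inj}}=\{(\bm g,D)\mid \bm g\text{ is injective on }D\},\\
L_{\mathrm{gid}}=\{(\Sigma,D,\bm\varphi,J)\mid \bm\varphi\text{ is globally identifiable on $D$, generically in }J\}.
\end{gather*}

\begin{theorem}[Main result]\label{thm:main}
The language $L_{\mathrm{gid}}$ is $\AR$-complete, and
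\[
L_{\mathrm{inj}}\leq_p L_{\mathrm{gid}}\leq_p L_{\mathrm{inj}}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lower}, $L_{\mathrm{inj}}$ is $\AR$-hard and reduces to $L_{\mathrm{gid}}$. By Lemma~\ref{lem:upper}, $L_{\mathrm{gid}}\in\AR$.
\end{proof}

The upper bound comes from the following theorem, which is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:theory}
Deciding whether an existential extended sentence is true in $\RR$ is in $\ER$. The same holds for existential extended sentences with constants $\eta_1,\ldots,\eta_M$, interpreted in $\RR\langle\eta_1,\ldots,\eta_M\rangle$, where the list of constants is part of the input.
\end{theorem}

\subsection{Lower bound}\label{sec:lower}
\begin{lemma}\label{lem:lower}
The language $L_{\mathrm{inj}}$ is $\AR$-hard, even if $D$ is the whole space, and $L_{\mathrm{inj}}\leq_p L_{\mathrm{gid}}$.
\end{lemma}
\begin{proof}
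Deciding whether a polynomial $P$ has a real zero is $\ER$-complete~\cite{BCSS,SS}. As in~\cite{BKK,OS}, the map $(\bm\alpha,\beta)\mapsto(\bm\alpha,\beta P(\bm\alpha))$ is injective if and only if $P$ has no real zero. For the second claim, $\bm g$ is injective on $D$ if and only if $\bm\alpha$ is identifiable on $D\times\{(1,\ldots,1)\}$, with $J=\varnothing$, in the model $x_i'=g_i(\bm\alpha)x_i$, $y_i=x_i$.
\end{proof}

\subsection{Upper bound}\label{sec:upper}
\subsubsection{Generic points, infinitesimals, and derivations}
The three lemmas in this part are known in substance. See~\cite{Koiran,BC} for the first two and \cite[Chapter~6]{ADH} for the third. We prove the versions that we need.

\begin{lemma}\label{lem:generic}
Let $K\subset K'$ be fields of characteristic zero with $\trdeg_\QQ K\leqslant r$. Let $\bm a^{(0)},\ldots,\bm a^{(r)}$ be tuples from $K'$ whose entries, taken together, are algebraically independent over $\QQ$. Then one of the tuples is algebraically independent over $K$.
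\end{lemma}
\begin{proof}
Let $T$ be the total number of entries. If every tuple were dependent over $K$, the field generated by $K$ and all the tuples would have transcendence degree at most $r+T-(r+1)<T$ over $\QQ$.
\end{proof}

\begin{lemma}\label{lem:inf}
Given an ordinary existential formula $\Phi(\eta_1,\ldots,\eta_M)$ over $\QQ$, one can compute in polynomial time an existential sentence that is true in $\RR$ if and only if $\Phi$ is true in $\RR\langle\eta_1,\ldots,\eta_M\rangle$.
\end{lemma}
\begin{proof}
Introducing a variable for each gate, we may assume that the polynomials in $\Phi$ have degree at most two and integer coefficients. Let $S\geqslant M$ bound the length of $\Phi$. By quantifier elimination for one block \cite[Theorem~14.16]{BPR}, $\Phi$ is equivalent in all real closed fields to a quantifier-free formula whose polynomials $Q\in\mathbb{Z}[\eta_1,\ldots,\eta_M]$ have degree at most $\Delta=2^{S^c}$ and coefficients of absolute value at most $2^\Delta$. Here $c$ is an absolute integer constant. We do not compute this formula.

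Put $A=4\Delta$. The substitution $\eta_i=t^{A^{i-1}}$ sends distinct monomials of $Q$ to distinct powers of $t$. The lowest power comes from the monomial with the least exponent of $\eta_M$, then of $\eta_{M-1}$, and so on. This is the term that determines the sign of $Q$ in $\RR\langle\eta_1,\ldots,\eta_M\rangle$. It also determines the sign at $t=2^{-A}$, since $2^\Delta(t+t^2+\cdots)<1$. So, we may replace $\eta_i$ by $2^{-A^i}$. These numbers are defined by $M\log_2A$ successive squarings of $1/2$.
\end{proof}

Let $K$ be a field with a valuation ring $\cO$. A derivation $E$ of $K$ is \emph{monotone} if $Eb/b\in\cO$ for all $b\ne0$. A monotone derivation maps $\cO$ to itself.

\begin{lemma}\label{lem:monotone}
Let $K\subset K'$ be an algebraic extension of valued fields whose residue fields have characteristic zero. The unique extension to $K'$ of a monotone derivation $E$ of $K$ is monotone.
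\end{lemma}
\begin{proof}
We may assume that $K'$ is algebraically closed, and we use ramification theory \cite[Chapter~5]{EP}. Let $K_0$ be the inertia field. Its valuation ring $\cO_0$ is the strict henselization of the valuation ring of $K$, so it is a direct limit of \'etale algebras over that ring. Derivations extend uniquely to \'etale algebras, and hence $E\cO_0\subset\cO_0$. Every nonzero element of $K_0$ is an element of $K$ times a unit of $\cO_0$. Therefore, $E$ is monotone on $K_0$.

In residue characteristic zero, every finite extension of $K_0$ is a tower of extensions $K_1(\rho)/K_1$ in which $\rho^\ell\in K_1$ for a prime $\ell$ and the value of $\rho$ is not in the value group of $K_1$. Suppose that $E$ is monotone on $K_1$. Then $E\rho/\rho=E(\rho^\ell)/(\ell\rho^\ell)$ lies in the valuation ring, so $E$ does not lower the value of any term $c\rho^i$ with $c\in K_1$. The nonzero terms of a sum $\sum_{i<\ell}c_i\rho^i$ have distinct values, so the value of the sum is the least of them. Thus $E$ is monotone on $K_1(\rho)$.
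\end{proof}

\subsubsection{A short certificate for a high order of vanishing}\label{sec:cert}
Fix $\bm f\in\QQ[\bm z]^n$, $h\in\QQ[\bm z]$, and an integer $N\geqslant1$. With new variables $\tau$ and $\bm w=(w_1,\ldots,w_n)$, put
\[
H_j(\bm z,\tau,\bm w)=\tau^{\,j-N}\,(L^jh)(\bm z+\tau\bm w),\qquad j\geqslant0.
\]
Let $E$ be the derivation given by
\begin{equation}\label{eq:E}
E\bm z=\bm 0,\qquad E\tau=\tau,\qquad E\bm w=\bm f(\bm z+\tau\bm w)-\bm w.
\end{equation}
Then $E(\bm z+\tau\bm w)=\tau\bm f(\bm z+\tau\bm w)$, and so
\begin{equation}\label{eq:rec}
EH_j=(j-N)H_j+H_{j+1}.
\end{equation}

Let $R_0$ be a real closed field. Let $\bm a$ be a list of infinitesimals in which $n+2$ disjoint tuples of length $n+1$ have been marked. Put
\[
R_1=R_0\langle\bm a\rangle\langle\sigma\rangle,\qquad R_2=R_1\langle\varepsilon\rangle,\qquad C_1=R_1[\sqrt{-1}],\qquad C_2=R_2[\sqrt{-1}].
\]
The elements of $C_2$ whose modulus is bounded by an element of $R_1$ form a valuation ring $\cO$ with residue field $C_1$. We denote the residue of $b\in\cO$ by $\bar b$. The residue map is the identity on $C_1$, sends $\cO\cap R_2$ to $R_1$, and sends $\varepsilon$ to $0$.

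\begin{definition}\label{def:cert}
Let $\bm\gamma$ be a list of $n$ of the $2n$ functions $w_1,\ldots,w_n,H_0,\ldots,H_{n-1}$. For $\bm z\in R_2^n$, let $\Cert_{\bm\gamma}(\bm z)$ be the following statement. For each marked tuple $(a_0,\ldots,a_n)$, there is $\bm w\in C_2^n$ such that, with $\tau=a_0\varepsilon$,
\begin{gather}
|w_i|\leqslant1/\sigma\quad(1\leqslant i\leqslant n),\qquad |H_j(\bm z,\tau,\bm w)|\leqslant1/\sigma\quad(0\leqslant j\leqslant n),\label{eq:bounds}\\
\bm\gamma(\bm z,\tau,\bm w)=(a_1,\ldots,a_n).\label{eq:values}
\end{gather}
\end{definition}

After separating real and imaginary parts, $\Cert_{\bm\gamma}$ is an ordinary existential formula over $R_2$ with constants $\bm a,\sigma,\varepsilon$. It can be written down in time polynomial in $\log N$ and in the size of $(\bm f,h)$. Indeed, $\tau^N$ is obtained by repeated squaring, and circuits for $h,Lh,\ldots,L^nh$ are obtained from $n$ Picard iterations on power series modulo $t^{n+1}$.

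\begin{example}
Let $n=1$, $f=1$, $h=z^\mu$ with $\mu\geqslant2$, and take the point $z=0$. Then $H_0=\tau^{\mu-N}w^\mu$ and $H_1=\mu\tau^{\mu-N}w^{\mu-1}$. The value $w=0$ satisfies~\eqref{eq:bounds} for every $N$, so~\eqref{eq:values} is essential. If $N\leqslant\mu$, the choice $\gamma=w$ works. If $N>\mu$, then $w=a_1$ makes $H_0$ too large, while $H_0=a_1$ makes $w$ infinitesimal over $R_1$ and $H_1=\mu a_1/w$ too large.
\end{example}

\begin{lemma}[Existence of a certificate]\label{lem:complete}
If $\bm z\in R_0^n$ lies in $V_N(\bm f,h)$, then $\Cert_{\bm\gamma}(\bm z)$ holds for some $\bm\gamma$.
\end{lemma}
\begin{proof}
Write $k=R_0$, substitute the given $\bm z$ in the $H_j$, and consider
\[
B=k[\tau,\bm w,H_0,\ldots,H_{N-1}]\subset k[\tau,\tau^{-1},\bm w].
\]
This is a finitely generated domain with fraction field $k(\tau,\bm w)$, so it has dimension $n+1$. For $j\geqslant N$, the function $H_j$ is a polynomial in $\tau$ and $\bm w$. Hence $B$ contains all the $H_j$, and $EB\subset B$ by~\eqref{eq:E} and~\eqref{eq:rec}.

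We first show that $\tau$ is not a unit of $B$. Let $\bm\zeta(t)\in k[[t]]^n$ be the formal solution of $\bm\zeta'=\bm f(\bm\zeta)$ with $\bm\zeta(0)=\bm z$, and let $y(t)=h(\bm\zeta(t))$. Consider the homomorphism
\[
k[\tau,\tau^{-1},\bm w]\to k((t)),\qquad \tau\mapsto t,\qquad \bm w\mapsto(\bm\zeta(t)-\bm z)/t.
\]
It sends $H_j$ to $t^{j-N}y^{(j)}(t)$. By assumption, $t^N$ divides $y$. So, $B$ is mapped into $k[[t]]$, where $t$ is not a unit.

Let $\mathfrak q$ be a minimal prime over $\tau B$. By the principal ideal theorem, it has height one, so the fraction field $\kappa$ of $B/\mathfrak q$ has transcendence degree $n$ over $k$. The ideal $\tau B$ is stable under $E$. In a Noetherian $\QQ$-algebra, the minimal primes over a differential ideal are differential~\cite{Kaplansky}. Hence $E$ induces a derivation of $\kappa$.

Let $\kappa_j\subset\kappa$ be the field generated over $k$ by the classes of $\bm w,H_0,\ldots,H_{j-1}$. The union of these fields is $\kappa$. Since $E\bm w\equiv\bm f(\bm z)-\bm w$ modulo $\mathfrak q$, we get $E\kappa_j\subset\kappa_{j+1}$ from~\eqref{eq:rec}. Suppose that $\kappa_{j+1}$ is algebraic over $\kappa_j$. Differentiating minimal polynomials, we see that the algebraic closure of $\kappa_j$ in $\kappa$ is stable under $E$. It contains the class of $H_0$, so by~\eqref{eq:rec} it is all of $\kappa$. Thus, $\trdeg_k\kappa_j$ grows at each step until it reaches $n$, and $\trdeg_k\kappa_n=n$. We choose $\bm\gamma$ among $w_1,\ldots,w_n,H_0,\ldots,H_{n-1}$ so that its classes form a transcendence basis of $\kappa$ over $k$.

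Choose a valuation ring $\cO'$ of $k(\tau,\bm w)$ that dominates $B_{\mathfrak q}$. It contains the field $k(\bm\gamma)$, and its maximal ideal contains $\tau$. Therefore, $\tau$ is transcendental over $k(\bm\gamma)$, the induced valuation on $k(\bm\gamma)(\tau)$ is the $\tau$-adic one, and $k(\tau,\bm w)$ is algebraic over $k(\bm\gamma,\tau)$.

Let $\Omega=R_0\langle\bm a\rangle\langle\varepsilon\rangle[\sqrt{-1}]\subset C_2$. This is an algebraically closed field, and we equip it with the valuation ring of elements bounded by an element of $R_0\langle\bm a\rangle$. For a marked tuple $(a_0,\ldots,a_n)$, the assignment
\[
\bm\gamma\mapsto(a_1,\ldots,a_n),\qquad \tau\mapsto a_0\varepsilon
\]
defines an embedding of valued fields $k(\bm\gamma,\tau)\to\Omega$ over $k$. All extensions of a valuation to an algebraic closure are conjugate \cite[Section~3.2]{EP}. So, this embedding extends to an embedding of the valued field $(k(\tau,\bm w),\cO')$ in $\Omega$. The image of $\bm w$ satisfies~\eqref{eq:values}. It also satisfies~\eqref{eq:bounds}, because the $w_i$ and $H_j$ lie in $B\subset\cO'$, and $1/\sigma$ exceeds every element of $R_0\langle\bm a\rangle$.
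\end{proof}

In the converse, the point $\bm z$ is allowed to depend on all the infinitesimals. This is what lets us put it under an existential quantifier.

\begin{lemma}[Soundness of a certificate]\label{lem:sound}
Let $\bm z\in(\cO\cap R_2)^n$. If $\Cert_{\bm\gamma}(\bm z)$ holds for some $\bm\gamma$, then $\bar{\bm z}\in R_1^n$ lies in $V_N(\bm f,h)$.
\end{lemma}
\begin{proof}
Let $K=\QQ(\bm z,\varepsilon)\subset C_2$. Its residue field $\bar K\subset C_1$ satisfies $\trdeg_\QQ\bar K\leqslant\trdeg_\QQ K\leqslant n+1$. By Lemma~\ref{lem:generic}, some marked tuple $(a_0,\ldots,a_n)$ is algebraically independent over $\bar K$. Divide a nonzero polynomial in $a_0,\ldots,a_n$ over $K$ by a coefficient of least value. The result has a nonzero residue. So, the value of such a polynomial is the least value of its coefficients. In particular, $a_0,\ldots,a_n$ are algebraically independent over $K$.

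Let $\tau$ and $\bm w$ be as in Definition~\ref{def:cert} for this tuple. By~\eqref{eq:values} and $a_0=\tau/\varepsilon$, we have
\[
K(a_0,\ldots,a_n)\subset K(\tau,\bm w).
\]
Both fields have $n+1$ generators over $K$. Hence $\tau,w_1,\ldots,w_n$ are algebraically independent over $K$, and the extension is algebraic. Thus, \eqref{eq:E} defines a $K$-linear derivation $E$ of the subfield $K(\tau,\bm w)$ of $C_2$, and~\eqref{eq:rec} holds in this field.

We have $Ea_0=a_0$. For $i\geqslant1$, the element $Ea_i$ is either $f_l(\bm z+\tau\bm w)-w_l$ for some $l$, or $(j-N)H_j+H_{j+1}$ for some $j<n$. By~\eqref{eq:bounds}, all the $Ea_i$ lie in $\cO$. For $b\in K[a_0,\ldots,a_n]$, we have
\[
Eb=\sum_{i=0}^n\frac{\partial b}{\partial a_i}\,Ea_i,
\]
and, by the first paragraph, partial differentiation does not lower the value of $b$. So, $Eb/b\in\cO$ if $b\neq0$. Taking quotients, we see that $E$ is monotone on $K(a_0,\ldots,a_n)$. By Lemma~\ref{lem:monotone}, it is monotone on $K(\tau,\bm w)$.

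Since $H_0\in\cO$ and $H_{j+1}=EH_j-(j-N)H_j$, induction gives $H_j\in\cO$ for \emph{all} $j$. For $j<N$, the element
\[
(L^jh)(\bm z+\tau\bm w)=\tau^{N-j}H_j
\]
therefore has residue $0$. As $\bm z+\tau\bm w$ has residue $\bar{\bm z}$, we obtain $L^jh(\bar{\bm z})=0$.
\end{proof}

\subsubsection{Inputs and denominators}
The next lemma is a quantitative relative of the theorems on universal inputs (cf.~\cite{Sontag}).

\begin{lemma}\label{lem:inputs}
Let $\bm f\in\QQ[\bm z,\bm u]^n$, $h\in\QQ[\bm z,\bm u]$, and $\bm z_0\in\RR^n$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\bm z_0\in W(\bm f,h)$.
\item[(b)] The output from $\bm z_0$ is zero for every polynomial input of degree at most $n$.
\item[(c)] There is an ideal $P_0\subset\RR[\bm z]$ that vanishes at $\bm z_0$ and satisfies $h\in P_0[\bm u]$ and $\cL P_0\subset P_0[\bm u]$.
\end{enumerate}
\end{lemma}
\begin{proof}
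Clearly, (a) implies (b). If (c) holds, then the ideal $P_0[U]$ is stable under $\cL$ and contains $h$, which gives (a).

Assume (b). Let $\bm u(t)=\bm b_0+\bm b_1t+\cdots+\bm b_nt^n$ have indeterminate coefficients $\bm b$, and let $\bm z(t)$ be the formal solution from $\bm z_0$ with this input. Substitution gives a homomorphism $\RR[\bm z,U]\to\RR[\bm b][[t]]$ that takes $\cL$ to $d/dt$. Its kernel $P$ is prime and stable under $\cL$, and it contains $h$ by (b). Put
\[
P_j=P\cap\RR[\bm z,\bm u,\ldots,\bm u^{(j-1)}],\qquad\text{so that}\quad P_0=P\cap\RR[\bm z].
\]
Setting $t=0$ shows that $P_0$ vanishes at $\bm z_0$ and that the images of $\bm u,\ldots,\bm u^{(n)}$ are algebraically independent. So, the heights of $P_0,\ldots,P_{n+1}$ lie between $0$ and $n$. The prime $P_j[\bm u^{(j)}]$ has the same height as $P_j$ and is contained in $P_{j+1}$. Hence, for some $j\leqslant n$,
\begin{equation}\label{eq:stable}
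P_{j+1}=P_j[\bm u^{(j)}].
\end{equation}
Suppose that $j\geqslant1$, and let $Q\in P_j$. Then $\cL Q\in P_{j+1}$, and the coefficient of $u_i^{(j)}$ in $\cL Q$ is $\partial Q/\partial u_i^{(j-1)}$. By~\eqref{eq:stable}, $P_j$ is stable under all $\partial/\partial u_i^{(j-1)}$. By Taylor's formula, $P_j$ then contains the coefficients of its elements with respect to $\bm u^{(j-1)}$. This is~\eqref{eq:stable} for $j-1$. Descending, we get $P_1=P_0[\bm u]$. Since $h\in P_1$ and $\cL P_0\subset P_1$, this proves (c).
\end{proof}

\begin{lemma}\label{lem:rational}
Given $\Sigma$, one can write the relation $\bm p\sim\tilde{\bm p}$ as a quantifier-free extended formula in polynomial time.
\end{lemma}
\begin{proof}
We regard the parameters as constant states and extend $\bm F$ by zeros. Admissibility of $\bm p$ is the condition $\bm p\notin W(\bm 0,q)$. Let $\bm z=(\bm p,\tilde{\bm p})$, write a tilde for evaluation at $(\tilde{\bm p},\bm u)$, and put
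\[
\bm f=(\tilde q\,\bm F,\ q\,\tilde{\bm F}),\qquad h_l=\tilde q\,G_l-q\,\tilde G_l.
\]
Let both points be admissible, and consider analytic inputs with $q\tilde q\ne0$ at time $0$. The change of time $dt=q\tilde q\,d\theta$ is invertible along a solution. It matches the pairs (input, solution) of two copies of $\Sigma$ with those of $d\bm z/d\theta=\bm f(\bm z,\bm u)$, and $h_l=q\tilde q\,(y_l-\tilde y_l)$. So, $\bm p\sim\tilde{\bm p}$ if and only if all $\cL^jh_l(\bm z,U)$ vanish on the input jets with $q\tilde q\ne0$. These jets are dense, so the condition says that $\bm z\in W(\bm f,h_l)$ for all $l$.
\end{proof}

\subsubsection{Proof of the upper bounds}\label{sec:proof}
We use the following estimate of Gabrielov \cite[Theorem~2]{Gabrielov}, see also \cite[Section~1.2.2]{BinMult}. Let a polynomial of degree $d_0$ be restricted to the trajectory through a nonsingular point of a polynomial vector field of degree $d_1$ on $\mathbb{C}^n$. If the restriction is not identically zero, then its order of vanishing at that point is at most
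\[
2^{2n-1}\sum_{i=1}^n\bigl(d_0+(i-1)(d_1-1)\bigr)^{2n}.
\]
The solution through a singular point is constant. So, if $\delta\geqslant2$ bounds the degrees of $\bm f$ and $h$, then
\begin{equation}\label{eq:gab}
\sgn(\bm f,h;\bm z)=0\iff\bm z\in V_{N_0}(\bm f,h),\qquad\text{where } N_0=n(2n\delta)^{2n}.
\end{equation}
For circuits of size $S$, we can take $\delta=2^S$, and then $N_0$ has polynomially many bits.

\begin{proof}[Proof of Theorem~\ref{thm:theory}]
We give a nondeterministic polynomial-time reduction to ordinary existential sentences.

\emph{Step 1: removing inputs.} Consider an atom $\bm z\in W(\bm f,h)$. Substitute the input $\bm b_0+\cdots+\bm b_nt^n$, and add $t$ and $\bm b$ as states with $t'=1$ and $\bm b'=\bm 0$. This gives a system $(\bm f^*,h^*)$ without inputs. By Lemma~\ref{lem:inputs} and transfer, in every real closed field, the atom is equivalent to
\[
\sgn\bigl(\bm f^*,h^*;(\bm z,0,\bm b)\bigr)=0\quad\text{for all }\bm b.
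\]
For fixed $\bm z$, the condition on $\bm b$ is a system of polynomial equations over $\QQ(\bm z)$. It holds for all $\bm b$ as soon as it holds for one $\bm b$ that is algebraically independent over $\QQ(\bm z)$. By Lemma~\ref{lem:generic}, it is enough to impose it for $n+1$ tuples of new infinitesimals. We do this for every such atom. Let $R_0$ be the extension of $\RR\langle\eta_1,\ldots,\eta_M\rangle$ by the new infinitesimals. By transfer, passing to $R_0$ does not change the truth value of the original sentence.

\emph{Step 2: guessing signs and orders.} Guess the sign of each polynomial and the value of each $\sgn(\bm f,h;\bm z)$ in the sentence, and reject unless the guesses make its Boolean part true. It remains to decide if the guesses can be realized simultaneously.

A guess $\sgn(\bm f,h;\bm z)=0$ is rewritten by~\eqref{eq:gab}. For a guess $\sgn(\bm f,h;\bm z)=e\ne0$, we also guess the order of vanishing $N<N_0$ in binary. The output has order $N$ and sign $e$ if and only if
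\[
\exists c:\quad ec>0\quad\text{and}\quad(\bm z,0,c)\in V_{N+1}\bigl((\bm f,1,0),\ h-ct^N\bigr),
\]
where $t$ and $c$ are two new states with $t'=1$ and $c'=0$. The polynomial $t^N$ has a circuit of size $O(\log N)$. Finally, each inequality $Q>0$ is replaced by $\exists v:v^2Q=1$, and the equations are combined in a sum of squares. These equivalences hold in $R_0$ by transfer. We are left with a sentence over $R_0$ of the form
\begin{equation}\label{eq:normal}
\exists\bm\xi:\quad P(\bm\xi)=0\quad\text{and}\quad\bm\xi_l\in V_{N_l}(\bm f_l,h_l)\ \text{ for }l=1,\ldots,m.
\end{equation}
Here each $\bm\xi_l$ is a tuple of variables from $\bm\xi$, the polynomial $P$ has coefficients in $R_0$, and $\bm f_l$ and $h_l$ have rational coefficients.

\emph{Step 3: inserting certificates.} Form $R_1$ and $R_2$ as in Section~\ref{sec:cert}, with $\bm a$ long enough for all $m$ conditions. Guess a list $\bm\gamma_l$ for each of them, and consider the sentence over $R_2$
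\begin{equation}\label{eq:final}
\exists\bm\xi:\quad \max_i|\xi_i|\leqslant1/\sigma,\quad P(\bm\xi)=0,\quad\text{and}\quad\Cert_{\bm\gamma_l}(\bm\xi_l)\ \text{ for }l=1,\ldots,m.
\end{equation}
By Lemma~\ref{lem:complete}, a solution of~\eqref{eq:normal} in $R_0$ satisfies~\eqref{eq:final} for some guess. Conversely, let $\bm\xi$ satisfy~\eqref{eq:final}. Its entries lie in $\cO$, and the residue map fixes $R_0$, so $P(\bar{\bm\xi})=0$. By Lemma~\ref{lem:sound}, $\bar{\bm\xi}$ is a solution of~\eqref{eq:normal} in $R_1$. By transfer, \eqref{eq:normal} is true in $R_0$.

The sentence~\eqref{eq:final} is an ordinary existential sentence of polynomial size whose constants are rational numbers and infinitesimals. Lemma~\ref{lem:inf} converts it to an existential sentence about $\RR$.
\end{proof}

\begin{lemma}\label{lem:upper}
We have $L_{\mathrm{gid}}\in\AR$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rational}, the set $Z$ of Definition~\ref{def:id} is given by an existential extended formula of polynomial size. It is semialgebraic over $\QQ$. If $J=\varnothing$, we apply Theorem~\ref{thm:theory} to the sentence $Z\ne\varnothing$.

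Otherwise, write $\bm p=(\bm p_I,\bm p_J)$, where $I$ is the complement of $J$. A semialgebraic set has positive measure exactly when it contains an open box. Let $\bm\eta^{(0)},\ldots,\bm\eta^{(d)}$ be disjoint tuples of infinitesimals, each indexed by $J$. We claim that some slice of $Z$ contains an open box if and only if
\begin{equation}\label{eq:open}
\exists\bm p:\quad(\bm p_I,\ \bm p_J+\bm\eta^{(i)})\in Z\quad\text{for }i=0,\ldots,d
\end{equation}
is true in $\RR\langle\bm\eta^{(0)},\ldots,\bm\eta^{(d)}\rangle$. If a real slice contains a box, then the center of the box gives a solution of~\eqref{eq:open}.

Conversely, let $\bm p$ be a solution. By Lemma~\ref{lem:generic}, some $\bm\eta^{(i)}$ is algebraically independent over $\QQ(\bm p)$. The slice of $Z$ over $\bm p_I$ is defined by sign conditions on finitely many nonzero polynomials over $\QQ(\bm p_I)$, and none of them vanishes at $\bm p_J+\bm\eta^{(i)}$. So, the slice contains a box around this point. By transfer, some real slice contains a box.

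Thus, \eqref{eq:open} expresses non-identifiability, which is in $\ER$ by Theorem~\ref{thm:theory}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:inf} uses the bit size of the coefficients, so we make no claim about the Blum--Shub--Smale model with arbitrary real coefficients. Also, the hardness in Theorem~\ref{thm:main} is proved for real parameters and $J=\varnothing$. The theorem does not determine the exact complexity of generic identifiability over $\mathbb{C}$, the version considered in~\cite{HOPY,DGHP}.
\end{remark}

\subsection{Identity testing and invariance}\label{sec:cor}
A \emph{weighted basic parallel process}~\cite{Clemente} is given by derivations $\Delta_1,\ldots,\Delta_r$ of $\QQ[\bm z]$, a polynomial $h$, and a point $\bm z_0\in\QQ^n$. It is \emph{zero} if $(\Delta_{i_1}\cdots\Delta_{i_j}h)(\bm z_0)=0$ for every word $i_1\ldots i_j$. Equivalence of two such processes reduces to this property.

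\begin{corollary}\label{cor:zero}
Each of the following problems is in $\ER\cap\AR$:
\begin{enumerate}
\item given $\Sigma$ and $\bm p,\tilde{\bm p}\in\QQ^d$, decide if $\bm p\sim\tilde{\bm p}$;
\item given $\bm f\in\QQ[\bm z]^n$, $h\in\QQ[\bm z]$, and $\bm z_0\in\QQ^n$, decide if $h$ vanishes identically on the solution of $\bm z'=\bm f(\bm z)$, $\bm z(0)=\bm z_0$;
\item decide if a weighted basic parallel process is zero.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:theory}, it is enough to express each property by a quantifier-free extended formula evaluated at a rational point, since the negation then has the same form. The first is Lemma~\ref{lem:rational}, and the second is $\sgn(\bm f,h;\bm z_0)=0$.

For the third, put $\bm f=\sum_iu_i\,\Delta_i\bm z$. If the process is zero, then $\bm z_0\in W(\bm f,h)$, because each $\cL^jh$ is a $\QQ[U]$-linear combination of iterated derivatives of $h$ by the $\Delta_i$. Conversely, if $\bm z_0\in W(\bm f,h)$, then the ideal $P_0$ of Lemma~\ref{lem:inputs} contains $h$, is stable under every $\Delta_i$, and vanishes at $\bm z_0$. So, the process is zero.
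\end{proof}

A set $X\subset\RR^n$ is \emph{positively invariant} under $\bm z'=\bm f(\bm z)$ if every solution that starts in $X$ stays in $X$ for all $t\geqslant0$ at which it is defined.

\begin{corollary}\label{cor:inv}
Given $\bm f\in\QQ[\bm z]^n$ and a set $X\subset\RR^n$ defined by a quantifier-free formula over $\QQ$, deciding if $X$ is positively invariant is $\AR$-complete.
\end{corollary}
\begin{proof}
We use the local criterion of~\cite{LZZ}, see also~\cite{GS}. The set $X$ is not positively invariant if and only if there is a point $\bm z$ such that one of the following holds:
\begin{itemize}
\item $\bm z\in X$, and the solution through $\bm z$ is outside $X$ for all small $t>0$;
\item $\bm z\notin X$, and the solution through $\bm z$ is in $X$ for all small $t<0$.
\end{itemize}
Either condition contradicts invariance. Conversely, if a solution leaves $X$, take for $\bm z$ its position at the infimum of the positive times at which it is outside $X$. One of the two conditions holds there, because an analytic function has constant sign on each side of a point, near that point.

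Both conditions are Boolean combinations of conditions on the sign of $Q(\bm z)$ and on $\sgn(\pm\bm f,Q;\bm z)$, where $Q$ runs over the polynomials in the description of $X$. So, the problem is in $\AR$ by Theorem~\ref{thm:theory}. For hardness, the set $\{(\bm x,t)\mid P(\bm x)=0,\ t=0\}$ is positively invariant under $\bm x'=\bm 0$, $t'=1$ if and only if $P$ has no real zero.
\end{proof}

\end{document}
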